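# The Price of Playing Against Multiple Boundedly Rational Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a principal loses by guarding against all $\epsilon$-coarse correlated equilibria of $n$ agents, instead of only the exact ones. For one agent, the loss is known to be $O(\sqrt\epsilon)$ under a nondegeneracy assumption. We determine the rate for every size of game. If the principal has $m_0$ actions, then in almost every game the loss is $O(\epsilon^{1/\min\{n+1,m_0\}})$, and this rate is attained on an open set of games. The agents' numbers of actions play no role. In exceptional games, two agents already make the exponent exponentially small in the number of actions. However, small subsidies restore the rate $\epsilon^{1/(n+1)}$ in every game. The same rate governs the distance from an approximate equilibrium to an exact equilibrium of a nearby game.

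## 1 Introduction

We study what robustness to bounded rationality costs. Zhao, Trott, Xiong and Zheng (2023) propose that a principal evaluate a policy by the worst $\epsilon$-coarse correlated equilibrium ($\epsilon$-CCE) of the sub-game it induces. The slack $\epsilon$ is meant to cover both agents who optimize imperfectly and agents whose utilities are misspecified. Their work concerns optimizing this objective. We ask how its optimal value depends on $\epsilon$.

For a fixed policy, the loss is at most linear in $\epsilon$. But good policies leave agents nearly indifferent, and then mistakes spread. An agent with incentive margin $\delta$ can afford to err with probability $\epsilon/\delta$. A second agent who profits from those errors can spend the profit on erring with probability $\epsilon/\delta^2$, and so on. If margins cost the principal $\delta$, a chain of $n$ agents costs about $\delta+\epsilon/\delta^n$, which is at least $\epsilon^{1/(n+1)}$. Our main result is that in almost every game nothing is worse than such a chain, and each link uses up one dimension of the policy space.

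**Summary of results.**

1. *We find the sharp price of robustness for almost every game.* The exponent is $1/\min\{n+1,m_0\}$ (Theorem 1).
2. *We find the order of the exponent in the worst game.* It is at least $1/2$ for one agent. For two agents it is $2^{-\Theta(M)}$, where $M$ is the total number of actions (Theorem 2).
3. *We show that small subsidies remove the exceptions.* The net loss is at most $(3n+1)\epsilon^{1/(n+1)}$ in every game with payoffs in $[0,1]$ (Theorem 3).
4. *We find the exchange rate between regret and misspecified utilities.* It is $\Theta(\epsilon^{1/(n+1)})$, with absolute constants (Theorem 4).

## 2 Related Work

**Stackelberg Games.** The closest result is due to Lin and Chen (2024). Assuming that every action of a single agent can be made a strict best response, they bound the loss by $O(\sqrt\epsilon)$. They also give a persuasion instance where this is tight. Gan et al. (2023) obtain a linear bound when the agent uses only $\epsilon$-optimal pure actions. For several no-regret agents, D'Andrea (2022) shows that the principal can approach the pessimistic CCE value, without giving a rate. We know of no earlier rate for this problem with interacting agents.

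**Cascades.** Our chain examples have the divide-and-conquer structure of Segal (2003) and Winter (2004). Wu, Xu and Yao (2022) show that a long chain of dominance can keep an $\epsilon$-correlated equilibrium far from the exact one, even for exponentially small $\epsilon$. That amplification affects the constant in a fixed game. Here it affects the exponent, because the principal chooses the margins. Most of our work goes into the matching upper bounds.

**Robustness.** Dütting, Roughgarden and Talgam-Cohen (2020) make an approximately incentive compatible contract exact at a square-root cost, by sharing the principal's reward. For one agent, our subsidy is the same device. Averaging over the deviations in a dual solution goes back to Hart and Schmeidler (1989) and Myerson (1997). Semialgebraic genericity arguments in games appear in Blume and Zame (1994). Theorem 4 borrows the trimming step used to make approximate Nash equilibria well-supported (Chen, Deng and Teng 2009).

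## 3 Problem Formulation

**Setup.** The principal has a set $A_0$ of $m_0\ge1$ actions. Agent $i\in[n]$ has a set $A_i$ of $m_i\ge2$ actions. Let $A=\prod_{i\ge1}A_i$ and $M=\sum_{i\ge0}m_i$. A *game* $G$ consists of utilities $u_0,\dots,u_n:A_0\times A\to\mathbb R$. A *sub-game* $u$ consists of utilities $u_0,\dots,u_n:A\to\mathbb R$. A policy $x\in\Delta(A_0)$ induces a sub-game $G_x$ by taking expectations.

A distribution $p\in\Delta(A)$ is an $\epsilon$-CCE of $u$ if every *regret* $\mathbb E_{a\sim p}[u_i(b,a_{-i})-u_i(a)]$, for $i\in[n]$ and $b\in A_i$, is at most $\epsilon$.

**Objective.** Let $W_\epsilon(u)$ be the minimum of $\mathbb E_p u_0$ over the $\epsilon$-CCEs of $u$. Define
$$V_\epsilon(G)=\sup_x W_\epsilon(G_x),\qquad \Pi_\epsilon(G)=V_0(G)-V_\epsilon(G).$$
Here $V_\epsilon$ is the robust objective of Zhao et al., and $\Pi_\epsilon$ is its *price*. Asymptotics are as $\epsilon\downarrow0$, with constants that may depend on $G$.

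**Notation.** Given mixed strategies $y_i\in\Delta(A_i)$, let $E_i$ average a function on $A$ over $a_i\sim y_i$. Put $D_i=E_i-I$ and $E_S=\prod_{i\in S}E_i$. These operators commute, and $E_iD_i=0$. Telescoping gives
$$E_SF-F=\sum_{i\in S}D_if_i,\qquad f_i=E_{\{j\in S:j<i\}}F,\qquad \|f_i\|_\infty\le\|F\|_\infty. \tag{1}$$
Linear programming duality gives
$$W_\epsilon(u)=\max_{\lambda\ge0,\;y}\Big[\min_{a\in A}\Big(u_0+\sum_{i=1}^n\lambda_iD_iu_i\Big)(a)-\epsilon\sum_{i=1}^n\lambda_i\Big]. \tag{2}$$
In particular, $W_\epsilon(u)\to W_0(u)$ for each $u$, so $\Pi_\epsilon(G)\to0$. Inequalities between functions are pointwise. A perturbation $u+w$ changes only the agents' utilities.

**Semialgebraic Sets.** The functions $W,V,\Pi$ are semialgebraic in the payoffs and $\epsilon$. We use the following standard facts (Bochnak, Coste and Roy 1998).

- A semialgebraic set with empty interior has positive codimension, and so is null and nowhere dense.
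- Projection does not increase dimension. The dimension of a set is at most that of its projection plus that of its largest fiber.
- A semialgebraic function is $C^1$ outside a set of positive codimension.
- Near $0$, a semialgebraic function of $\epsilon>0$ is either identically zero or asymptotic to some $c\epsilon^\alpha$.

"Almost every" means outside a semialgebraic set of positive codimension.

## 4 Pricing Bounded Rationality in Almost Every Game

**Theorem 1.** *Fix $n,m_0,\dots,m_n$, and let $\kappa=\min\{n+1,m_0\}$.*

*(a) Almost every game has $\Pi_\epsilon(G)=O(\epsilon^{1/\kappa})$.*

*(b) A nonempty open set of games has $\Pi_\epsilon(G)=\Omega(\epsilon^{1/\kappa})$.*

Along a sequence of increasingly good policies, the multipliers in (2) may diverge. The next definition records what survives in the limit.

**Definition (Hierarchies).** A *hierarchy* for a sub-game $u$ and a value $v$ consists of strategies $y$, disjoint nonempty *tiers* $S_1,\dots,S_K\subseteq[n]$ with $K\ge0$, and weights $\lambda_i\ge0$ that are positive on the tiers. Writing $J_l=S_1\cup\dots\cup S_l$, we require
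$$H_l:=E_{J_{l-1}}\sum_{i\in S_l}\lambda_iD_iu_i\ge0\qquad(1\le l\le K), \tag{3}$$
$$E_{J_K}\Big(u_0+\sum_{i\notin J_K}\lambda_iD_iu_i\Big)\ge v. \tag{4}$$
Tier $l$ is *strict* if $y_{S_l}$ is pure and its weights can be chosen so that $H_l(a)>0$ whenever $a_{S_l}\ne y_{S_l}$. Otherwise it is *critical*. It is *terminal* if $J_l=[n]$. The hierarchy is *reduced* if it has no terminal tier, or if the game $E_{J_{K-1}}u$ among the agents of $S_K$ has more than one CCE.

*Proof Sketch of Theorem 1(a).* First, we group the agents by the growth rates of their multipliers.

**Lemma 1.** *Every game $G$ has a policy $x$ such that $G_x$ has a reduced hierarchy with value $V_0(G)$.*

Next, a perturbation of size $\delta$ turns a hierarchy into finite multipliers. Each critical tier costs a factor $1/\delta$.

**Lemma 2.** *Suppose $u$ has a hierarchy with value $v$ and $c$ critical tiers. There is a constant $C$ such that, for every $\delta\in(0,1]$, some $w$ with $\|w\|_\infty\le\delta$ satisfies $W_\epsilon(u+w)\ge v-C\epsilon\delta^{-c}$ for all $\epsilon\ge0$.*

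Each critical tier also requires its own coincidence among the payoffs.

**Lemma 3.** *The sub-games that have a reduced hierarchy with at least $c$ critical tiers form a set of codimension at least $c$.*

Policies have $m_0-1$ degrees of freedom, so almost every game allows at most $\kappa-1$ critical tiers. Finally, near almost every game the rate is locally uniform, which lets us dispense with the perturbation. Full proofs are in the Appendix. ∎

Informally, optimal robust policies have a divide-and-conquer structure in the limit, and the depth of that structure bounds the price.

**Corollary 1.** *In almost every game, against agents with expected external regret $O(\sqrt T)$ over $T$ rounds, some fixed policy earns expected average utility at least $V_0-O(T^{-1/(2\kappa)})$. On an open set of games, this regret bound implies no better rate for fixed policies.*

Indeed, under a fixed policy the expected empirical distribution of the agents' play is an $O(T^{-1/2})$-CCE. Conversely, agents who sample from a $T^{-1/2}$-CCE have expected regret $O(\sqrt T)$.

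**Remarks.** Theorem 1 also bears on Lagrangian methods such as that of Zhao et al. If multipliers of total size $\Lambda$ certify the value $V_0-\eta$ for some policy, then $\Pi_\epsilon\le\eta+\epsilon\Lambda$ for all $\epsilon$. On the open set of part (b), this forces $\Lambda=\Omega(\eta^{1-\kappa})$.

## 5 Weakening Assumptions on the Game

We now drop genericity. With one agent the square-root bound survives. With two agents the rate can be far worse.

**Theorem 2.**

*(a) Every game with one agent has $\Pi_\epsilon=O(\sqrt\epsilon)$.*

*(b) There is an absolute constant $C$ such that every game has $\Pi_\epsilon=O(\epsilon^{2^{-CM}})$.*

*(c) For every $d\ge1$, some game with two agents and $M=4d+4$ has $\Pi_\epsilon=\Omega(\epsilon^{1/(2^{d-1}+1)})$.*

A principal who can make small payments, depending on the action profile, escapes these exceptions.

**Theorem 3.**

*(a) Let $u$ be a sub-game with payoffs in $[0,1]$, and let $\delta\in(0,1]$. There are subsidies $w_i:A\to[0,\delta]$ such that*
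$$W_\epsilon(u+w)\ge W_0(u)-\epsilon\,(3/\delta)^n\qquad\text{for all }\epsilon\ge0.$$

*(b) For $0<\delta\le1/8$, some sub-game with payoffs in $[0,1]$ and two actions per agent has $W_\epsilon(u+w)\le W_0(u)-\epsilon(4\delta)^{-n}$ for all such subsidies and all $\epsilon\le(4\delta)^n/2$.*

Taking $\delta=3\epsilon^{1/(n+1)}$ bounds the loss, including all payments, by $(3n+1)\epsilon^{1/(n+1)}$. If this $\delta$ exceeds $1$, the bound holds trivially without subsidies.

## 6 Converting Regret into Misspecified Utilities

An exact CCE of a sub-game within $\epsilon/2$ of $u$ is an $\epsilon$-CCE of $u$. This is the direction that the framework of Zhao et al. needs. The proof of their Proposition 1 also asserts the converse. The converse is false, and the following is its sharp replacement.

**Theorem 4.** *Let $\epsilon>0$ and $\rho=\epsilon^{1/(n+1)}$.*

*(a) If $p$ is an $\epsilon$-CCE of a sub-game $u$ with payoffs in $[0,1]$, then some $p'$ with $\|p-p'\|_1\le\rho$ is an exact CCE of some $u'$ with $\|u-u'\|_\infty\le5\rho$.*

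*(b) If $\rho\le1/2$, there are such $u$ and $p$ for which every exact CCE $p'$ of every $u'$ with $\|u-u'\|_\infty<\rho/8$ has $\|p-p'\|_1\ge2\rho$.*

Thus a regret of $2^{-(n+1)}$ can permit behavior far from anything that utility errors below $1/16$ permit.

## 7 Future Work

Theorem 1 gives the smallest exponent that occurs on an open set of games. We do not know whether all exponents that occur on open sets are unit fractions. Our upper bounds use the identity $E_iD_i=0$, which holds for coarse deviations but not for general swap deviations. The corresponding rates for correlated equilibria remain to be determined.

## A Appendix: Proofs

For any hierarchy, applying $E_{S_l\setminus\{i\}}$ to (3) gives
$$D_iE_{J_l\setminus\{i\}}u_i\ge0\qquad(i\in S_l). \tag{5}$$
That is, $y_i$ is a best response to $y_{J_l\setminus\{i\}}$ together with *any* pure profile of the agents outside $J_l$.

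### A.1 Proof of Lemma 1

Take policies $x^s$ with $v^s=W_0(G_{x^s})\to V_0(G)$. Writing $u^s=G_{x^s}$, equation (2) gives $(\lambda^s,y^s)$ with
$$u_0^s+\sum_i\lambda_i^sD_i^su_i^s\ge v^s. \tag{6}$$
Pass to a subsequence on which $x^s\to x$, $y^s\to y$, and each $\lambda^s_i$ converges in $[0,\infty]$. We may also assume that every ratio of two divergent multipliers converges in $[0,\infty]$.

Put two agents with divergent multipliers in the same tier when their ratio has a finite positive limit. Order the tiers from fastest to slowest growth. For $i\in S_l$, let $\lambda_i=\lim\lambda_i^s/\Lambda_l^s>0$, where $\Lambda^s_l=\sum_{j\in S_l}\lambda_j^s$. For the other agents, let $\lambda_i=\lim\lambda_i^s$.

Applying $E^s_{J_{l-1}}$ to (6) removes the terms of all earlier tiers. Dividing by $\Lambda_l^s$ and taking limits gives (3) for $u=G_x$. Applying $E^s_{J_K}$ to (6) and taking limits gives (4).

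Suppose the result is not reduced, so tier $K$ is terminal and $E_{J_{K-1}}u$ has a unique CCE. By (5), $y_{S_K}$ is a Nash equilibrium of that game, so it is the unique CCE. Its value is at least $V_0(G)$ by (4). Applying (2) to that game gives new $(\lambda_i,y_i)_{i\in S_K}$ for which (4) holds with $K-1$ tiers. The conditions (3) for $l<K$ are unaffected. The new hierarchy has no terminal tier. ∎

### A.2 Proof of Lemma 2

Use weights that witness strictness on the strict tiers. By downward induction on $l$, we choose $\mu_i\ge0$ and $\|w_i\|_\infty\le\delta$ for $i\notin J_l$ so that
$$F_l:=u_0+\sum_{i\notin J_l}\mu_iD_i(u_i+w_i)\quad\text{satisfies}\quad E_{J_l}F_l\ge v.$$
For $l=K$, take $\mu_i=\lambda_i$ and $w_i=0$. To pass from $l$ to $l-1$, write $S=S_l$ and $B=1+\|F_l\|_\infty$. Note that $B\ge v$.

*Strict tier.* Let $h>0$ be the minimum of $H_l$ over profiles with $a_S\ne y_S$. For $i\in S$, set $\mu_i=2B\lambda_i/h$ and $w_i=0$. Then
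$$E_{J_{l-1}}F_{l-1}=E_{J_{l-1}}F_l+2BH_l/h.$$
Where $a_S=y_S$, this equals $E_{J_l}F_l\ge v$. Elsewhere it is at least $B\ge v$.

*Critical tier.* Let $\tau=B/(\delta\min_{i\in S}\lambda_i)$. Write $E_SF_l-F_l=\sum_{i\in S}D_if_i$ as in (1). Set $\mu_i=\tau\lambda_i$ and $w_i=f_i/\mu_i$, so that $\|w_i\|_\infty\le\delta$. Then $F_{l-1}=E_SF_l+\tau\sum_{i\in S}\lambda_iD_iu_i$, and
$$E_{J_{l-1}}F_{l-1}=E_{J_l}F_l+\tau H_l\ge v.$$

We have $B=O(1+\sum_{i\notin J_l}\mu_i)$, uniformly in $\delta$. So $1+\sum\mu_i$ grows by a factor $O(1)$ at a strict tier and $O(1/\delta)$ at a critical tier. At the end, $F_0\ge v$ and $\sum\mu_i\le C\delta^{-c}$. Now apply (2). ∎

### A.3 Proof of Lemma 3

Fix the tiers, which of them are critical, and the supports $Y_i$ of the strategies $y_i$. There are finitely many choices. For a non-terminal tier, let $d_l=\sum_{i\in S_l}(|Y_i|-1)$. The strategies of all non-terminal tiers range over a set of dimension $\sum d_l$.

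Fix these strategies too. Tier $l$ then constrains only the utilities $(u_i)_{i\in S_l}$, so the codimensions from different tiers add. We show that a critical non-terminal tier contributes at least $d_l+1$, and that a terminal tier contributes at least $1$. Strict non-terminal tiers have $d_l=0$. Letting the fixed strategies vary then proves the lemma.

We use the following *bonus argument*. Adding $\eta\mathbf 1[a_i\in Y_i]$ to each $u_i$ with $i\in S_l$ raises $H_l$ by $\eta\sum_{i\in S_l}\lambda_i\mathbf 1[a_i\notin Y_i]$. Consider the utilities for which $H_l\ge0$ can be achieved, but not with $H_l>0$ outside $Y=\prod_{i\in S_l}Y_i$. They meet each line in the bonus direction at most once. Hence they have positive codimension.

*Non-terminal, critical, $d_l=0$.* The bonus argument gives codimension at least $1$.

*Non-terminal, $d_l\ge1$.* By (5), each $i\in S_l$ is indifferent among the actions of $Y_i$, for every pure profile of the agents outside $J_l$. There are at least two such profiles. This gives at least $2d_l\ge d_l+1$ independent linear equations.

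*Terminal.* Averaging by $E_{J_{K-1}}$ maps linearly onto the games among the agents of $S=S_K$, so we work in that space. We must show that the games with several CCEs that satisfy $H=\sum_{i\in S}\lambda_iD_iu_i\ge0$, for some $\lambda>0$ and some $y_S$ with supports $Y_i$, have positive codimension.

Discard the games in which some agent has two equal payoffs. By the bonus argument, we may also assume that $H>0$ outside $Y$. Since $E_SH=0$, we have $H=0$ on $Y$. Every CCE $p$ has $\mathbb E_pH\le0$, so it is supported on $Y$. Let $S'=\{i\in S:|Y_i|\ge2\}$.

- If $S'=\emptyset$, the CCE is unique, which is excluded.
- If $|S'|=1$, then $H|_Y=0$ gives two equal payoffs, which is excluded.
- Suppose $S'$ has two agents, say $1$ and $2$, each with support $\{0,1\}$. For a CCE $p$, the equality $\mathbb E_pH=0$ forces zero regret for every deviation within the supports. So both rows of the $2\times2$ matrix $p$ are orthogonal to the nonzero vector $g(b)=u_1(1,b)-u_1(0,b)$. By (5), so is $y_2$. Hence the rows are multiples of $y_2$. Likewise the columns are multiples of $y_1$. The CCE is then unique, which is excluded.
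- In all other cases, $|Y|>\sum_{i\in S'}|Y_i|$. By (1), the linear map $u\mapsto H|_Y$ is onto the functions with $y_S$-mean zero. So $H|_Y=0$ imposes $|Y|-1$ independent equations. They depend only on $(\lambda_iy_i)_{i\in S'}$ up to scale, which has $\sum_{i\in S'}|Y_i|-1$ parameters. The codimension is therefore positive. ∎

### A.4 Proof of Theorem 1

**Part (a).** Let $Z$ be the set in Lemma 3 for $c=m_0$. For each $x$, the map $G\mapsto G_x$ is linear and onto, so $\{G:G_x\in Z\}$ has codimension at least $m_0$. Policies have dimension $m_0-1$. Hence $\mathcal E=\{G:G_x\in Z\text{ for some }x\}$ has positive codimension. A hierarchy has at most $n$ tiers. So for $G\notin\mathcal E$, the hierarchy of Lemma 1 has at most $\kappa-1$ critical tiers.

For each $G$, the ratio $\Pi_\epsilon(G)/\epsilon^{1/\kappa}$ has a limit in $[0,\infty]$. Suppose the semialgebraic set where this limit is infinite has nonempty interior. Then it contains an open ball $O$ that avoids $\mathcal E$ and on which $V_0$ is $L$-Lipschitz in the sup norm, for some $L$. For each integer $N\ge1$, define
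$$e_N(G)=\inf\big(\{\epsilon>0:\Pi_\epsilon(G)\le N\epsilon^{1/\kappa}\}\cup\{1\}\big).$$
Each $e_N$ is semialgebraic and positive on $O$, and is continuous outside a null set. Choose $G\in O$ at which all of them are continuous.

Apply Lemmas 1 and 2 to $G$ with $\delta=\epsilon^{1/\kappa}$. Let $G'$ be obtained by adding the resulting $w$ at every action of the principal. Then
$$V_\epsilon(G')\ge V_0(G)-C\epsilon\delta^{1-\kappa}=V_0(G)-C\delta.$$
For small $\epsilon$ we also have $G'\in O$, so $V_0(G')\le V_0(G)+L\delta$. Fix $N\ge L+C$. Then $e_N(G')\le\epsilon$. As $\epsilon\to0$ we have $G'\to G$, which contradicts the continuity and positivity of $e_N$ at $G$.

**Part (b).** Let $k=\kappa-1$ and $\theta=1/\kappa$. Label all actions starting from $0$. For $1\le j\le k+1$, let $z^j$ be the profile in which agents $j,\dots,k$ play $1$ and all others play $0$. Thus $z^{k+1}=\mathbf 0$.

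Define a base game, writing $b$ for the principal's action. The principal gets $\mathbf 1[b=0]$ at $a=\mathbf 0$ and $-1$ at every other profile. An agent playing $0$ gets $0$. An agent $i\le k$ playing $1$ gets
$$\theta-\mathbf 1[b=i]+\begin{cases}3&\text{if }a_j\ne0\text{ for some agent }j<i,\\0&\text{if }a=z^i,\\-1&\text{otherwise.}\end{cases}$$
All other actions pay $-4$.

Let $G$ be any sufficiently close game. Define the affine functions
$$t_i(x)=u_i(x,z^{i+1})-u_i(x,z^i)\quad(1\le i\le k),\qquad f(x)=u_0(x,\mathbf 0).$$
Under every policy, the following hold.

- Actions with base payoff $-4$ are strictly dominated by action $0$.
- If an earlier agent plays a nonzero action, agent $i\le k$ gains at least $1$ by playing $1$ instead of $0$.
- Otherwise, agent $i\le k$ loses at least $t_i(x)$ by doing so, with equality at $z^i$.

If all $t_i(x)>0$, induction on the agents shows that $\mathbf 0$ is the only CCE. If $i$ is the first index with $t_i(x)\le0$, then $z^i$ is a Nash equilibrium, and the principal's value is below $-1/2$.

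In the base game, $t_i=x(i)-\theta$ and $f=\theta-\sum_it_i-\sum_{b>k}x(b)$. The functions $1$, $(t_i)_{i\le k}$ and $(x(b))_{b>k}$ form a basis of the affine functions of $x$, and they remain a basis in $G$. So in $G$,
$$f=v-\sum_{i=1}^kc_it_i-\sum_{b>k}c_b\,x(b),$$
with $v>0$ and all $c_i,c_b\ge1/2$. The common zero of the nonconstant basis functions still has $x(b)>0$ for $b\le k$. It is therefore a limit of policies with all $t_i>0$. Hence $V_0(G)=v$.

If $k=0$, moving mass $\epsilon/10$ from $\mathbf 0$ to another profile gives an $\epsilon$-CCE that loses at least $\epsilon/10$.

If $k\ge1$, let $\delta=\epsilon^{1/\kappa}\le1/2$. We claim that every policy has $W_\epsilon\le v-\delta/2$. This is clear if some $t_i\le0$ or some $t_i>\delta$. Otherwise, put mass $q_j=\delta^{k+1-j}$ on $z^j$ for $j\le k$, and the rest on $\mathbf 0$.

Agent $1$'s regret for action $0$ is at most $\delta q_1=\epsilon$. For $2\le i\le k$, that regret is at most $\delta q_i-q_{i-1}=0$. Deviating to action $1$ changes only profiles where no earlier agent plays a nonzero action, so it is unprofitable. All other deviations are dominated, and agents $i>k$ already play their dominant action. So this distribution is an $\epsilon$-CCE. It puts mass at least $\delta$ on profiles worth less than $-1/2$, which proves the claim. ∎

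### A.5 Proof of Theorem 2

**Part (a).** Define
$$\Phi(\lambda)=\max_x\min_{a\in A_1}\Big[u_0(x,a)+\lambda\big(\max_{b\in A_1}u_1(x,b)-u_1(x,a)\big)\Big].$$
This function is nondecreasing. By (2), it tends to $V_0$, and $V_\epsilon\ge\Phi(\lambda)-\epsilon\lambda$.

Moving $\max_b$ to the front expresses $\Phi$ as the largest value of finitely many matrix games with entries affine in $\lambda$. By Cramer's rule at an optimal vertex, $\Phi(\lambda)$ always equals one of finitely many rational functions of $\lambda$. Being semialgebraic, $\Phi$ agrees with a single one for large $\lambda$. Hence $V_0-\Phi(\lambda)=O(1/\lambda)$. Take $\lambda=\epsilon^{-1/2}$.

**Part (b).** By (2), the planar set $\{(\epsilon,v):\epsilon>0,\ W_\epsilon(G_x)\ge v\text{ for some }x\}$ is defined by polynomials of degree at most $2$, with $M$ existentially quantified variables $x$ and $\lambda_iy_i$. Eliminating one block of $M$ quantifiers from such a formula gives polynomials of degree at most $D=2^{O(M)}$ (Basu, Pollack and Roy 2006, Theorem 14.16).

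The graph of $V_\epsilon$ lies in the boundary of this set. So for small $\epsilon$, we have $P(\epsilon,\Pi_\epsilon)=0$ for a nonzero polynomial $P$ of degree at most $D$. Unless $\Pi_\epsilon$ vanishes near $0$, it is asymptotic to $c\epsilon^\alpha$ with $\alpha>0$. Two monomials of $P$ must then have the same order in $\epsilon$, so $\alpha\ge1/D$.

**Part (c).** The principal has actions $0,\dots,d$, played with probabilities $x_0,\dots,x_d$. Agent 1 has an action $\bot$ and *rows* $0,\dots,d$. Agent 2 has an action $*$ and *columns* $f_1,\dots,f_d,g_2,\dots,g_d,\omega$. Identify columns with unit vectors, and let $e_j$ be the unit vector of row $j$. Define a matrix $R=R(x)$ by
$$Rf_j=x_je_{j-1}-e_j,\qquad Rg_j=e_{j-1}-x_je_0,\qquad R\omega=e_d.$$
Agent 1 gets the entry of $R$ at a row–column pair, and $0$ elsewhere. Agent 2 gets $1$ for playing $*$ against a row, and $0$ elsewhere. The principal gets $-x_1-\mathbf 1[a_2=\omega]$. These payoffs are affine in $x$, so they define a game.

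We first show that $V_0=0$. Agent 2's regret for $*$ is the mass on row–column pairs, so a CCE has no such mass. Agent 1's constraints then say $Rp\le0$, where $p_c$ is the mass on $(\bot,c)$. For small $t>0$, let $\beta_0=1$ and $\beta_j=t^{2^{j-1}}$ for $j\ge1$. Choose $x_1=t$ and $x_j=\beta_{j-1}$ for $j\ge2$. Then $\beta^\top Rp=\beta_dp_\omega$, so $p_\omega=0$ and $W_0=-t$. Since $u_0\le0$, we get $V_0=0$.

Let $N=2^{d-1}$ and $\delta=\epsilon^{1/(N+1)}\le1/(3d+1)$. We show that every policy has $W_\epsilon\le-\delta/2$. We may assume $x_1\le\delta/2$. Put
$$\pi_j=x_1\cdots x_j,\qquad c_j=\sum_{i=1}^jx_{i+1}\cdots x_j\,f_i,\qquad q=c_d+\omega.$$
Telescoping gives $Rc_j=\pi_je_0-e_j$ and $Rq=\pi_de_0$.

- If $x_j\le2\pi_{j-1}$ for all $j\ge2$, then $2\pi_j\le(2\pi_{j-1})^2$, so $\pi_d\le\delta^N$. Take $p=\delta q$.
- If $x_j>2\pi_{j-1}$ for some $j\ge2$, then $q'=c_{j-1}+g_j$ has $Rq'=(\pi_{j-1}-x_j)e_0\le-\pi_de_0/2$. Take $p=\delta(q+2q')$.

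In both cases $Rp\le\epsilon$ coordinatewise, $p_\omega=\delta$, and $p$ has total mass at most $(3d+1)\delta\le1$. Put the remaining mass on $(\bot,*)$. Agent 2 has no regret, since agent 1 always plays $\bot$. This is an $\epsilon$-CCE of value at most $-\delta$. ∎

### A.6 Proof of Theorem 3

**Part (a).** Take an optimal $(\lambda,y)$ in (2) for $\epsilon=0$. Agents with $\lambda_i=0$ receive no subsidy and are left out of the construction, so assume $\lambda_1\ge\dots\ge\lambda_n>0$. Put $r_i=D_iu_i$ for $i\le n$, $r_{n+1}=u_0$, and $\lambda_{n+1}=1$. Then $\|r_i\|_\infty\le1$, and
$$F:=\sum_{i\le n+1}\lambda_ir_i\ge W_0(u).$$

We shrink the large gaps between consecutive multipliers. Set $\mu_{n+1}=s_{n+1}=1$, and for $j=n,\dots,1$ set
$$\mu_j=\min\Big\{\lambda_js_{j+1},\ \frac2\delta\sum_{i=j+1}^{n+1}\mu_i\Big\},\qquad s_j=\frac{\mu_j}{\lambda_j}.$$
Then $0=:s_0<s_1\le\dots\le s_{n+1}=1$, and $\sum_i\mu_i\le(1+2/\delta)^n\le(3/\delta)^n$.

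Let $P_k=E_1\cdots E_k$, with $P_0=I$, and let $Q=\sum_{k=0}^n(s_{k+1}-s_k)P_k$. This is an averaging operator, so $QF\ge W_0(u)$. Using $P_kr_i=0$ for $k\ge i$ and $P_k=I+\sum_{j\le k}D_jP_{j-1}$, we get
$$Qr_i=s_ir_i+\sum_{j<i}(s_i-s_j)D_jP_{j-1}r_i.$$
Therefore
$$QF=u_0+\sum_{j=1}^n\mu_jD_j(u_j+w_j),\qquad w_j=\frac1{\mu_j}\sum_{i=j+1}^{n+1}\mu_i\Big(1-\frac{s_j}{s_i}\Big)P_{j-1}r_i.$$

To bound $w_j$, let $h$ be the largest index with $s_h=s_j$. Only terms with $i>h$ contribute. If $h=n+1$, then $w_j=0$. Otherwise $s_h<s_{h+1}$, so
$$\mu_j\ge\mu_h=\frac2\delta\sum_{i>h}\mu_i,$$
and $\|w_j\|_\infty\le\delta/2$. Adding the constant $\delta/2$ puts $w_j$ in $[0,\delta]$ without changing $D_jw_j$. Now apply (2).

**Part (b).** Let $A_i=\{0,1\}$ and $u_0=1-a_n$. Let $u_i=\delta+a_i(a_{i-1}-\delta)$, with the convention $a_0=0$. By induction on the agents, $\mathbf 0$ is the only CCE, so $W_0(u)=1$.

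Let $p$ put mass $q_j=\epsilon(4\delta)^{-j}$ on the profile where exactly agents $j,\dots,n$ play $1$, and the rest on $\mathbf 0$. This is possible because $\sum_jq_j\le2q_n\le1$.

Fix any subsidies in $[0,\delta]$. Deviating to action $1$ is unprofitable, since on the support of $p$ we have $a_{i-1}=0$ whenever $a_i=0$. Agent 1's regret for action $0$ is at most $2\delta q_1=\epsilon/2$. For $i\ge2$, that regret is at most $2\delta q_i-(1-2\delta)q_{i-1}\le0$. So $p$ is an $\epsilon$-CCE of $u+w$, with value at most $1-q_n$. ∎

### A.7 Proof of Theorem 4

**Part (a).** Let $\gamma=4\rho$. If $\gamma>1$, take $u'=0$ and $p'=p$. Assume $\gamma\le1$. Call agent $i$ *content* at a distribution $q$ if
$$\langle y_i\otimes q_{-i}-q,\,u_i\rangle\le\gamma\,\|y_i\otimes q_{-i}-q\|_1\qquad\text{for all }y_i\in\Delta(A_i).$$
Apply the minimax theorem to $\langle y_i\otimes q_{-i}-q,\,u_i+w_i\rangle$ over $y_i$ and $\|w_i\|_\infty\le\gamma$. It shows that a content agent has no positive regret after some perturbation of size at most $\gamma$.

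Start from $q=p$. While some untreated agent $i$ is not content, treat that agent as follows. Suppose $q$ is currently an $\eta$-CCE, and let $y_i$ violate the inequality. The gain from $y_i$ is positive and at most $\eta$. So $\|y_i\otimes q_{-i}-q\|_1\le\eta/\gamma$, and $y_i$ is an $\eta$-best response to $q_{-i}$. By Markov's inequality, $y_i$ puts mass at most $\eta/\gamma$ on actions that are more than $\gamma$ from optimal. Move that mass to a best response to obtain $y_i'$, and replace $q$ by $y_i'\otimes q_{-i}$.

This step moves $q$ by at most $3\eta/\gamma$ in $\ell_1$, so the result is an $\eta(1+3/\gamma)$-CCE. There are at most $n$ steps. The final distribution $p'$ is therefore reached by a total movement of at most
$$\epsilon(1+3/\gamma)^n\le\epsilon(4/\gamma)^n=\rho.$$

Every untreated agent is content at $p'$. Later steps preserve a treated agent's marginal and its independence from the other agents. So a treated agent has $p'=y_i'\otimes p'_{-i}$, and every action in the support of $y_i'$ is within $\gamma+\rho=5\rho$ of optimal against $p'_{-i}$. Adding to each such action a constant bonus equal to its shortfall removes that agent's regret.

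**Part (b).** Use the sub-game and distribution from the proof of Theorem 3(b), with $\delta=\rho/4$ and no subsidies. Then $q_n=\rho$. After any perturbation of size less than $\delta/2=\rho/8$, the same induction shows that $\mathbf 0$ is the only CCE. Its $\ell_1$ distance from $p$ is at least $2q_n=2\rho$. ∎
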